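# The Exact Price of Heterogeneity in Distributed Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M\ge2$ machines that minimize the average of their $H$-smooth convex objectives in $R$ rounds of communication. The minimizer has norm at most $B$, and the local gradients there have root mean square at most $\zeta_*$. With exact gradients, the min-max error is known to be of order $HB^2/R^2$ for every $\zeta_*$, so existing theory assigns no cost to heterogeneity and no value to local computation. We determine both. We show that (i) as the number $K$ of local steps grows, the min-max error converges to

$$
\inf_{0<\varphi\le\pi/2}\left\{\frac{HB^2}{2}\cdot\frac{\sin^2\frac{\varphi}{2R+1}}{\sin^2\varphi}+\frac{\zeta_*^2}{2H}\cot^2\varphi\right\},
$$

with a lower bound that covers all randomized algorithms; (ii) an explicit local method attains this value up to a factor $1+O(\log K/K)$, uniformly in all other parameters; and (iii) for large $R$, heterogeneity raises the optimal error by a factor of up to $\pi^2/4$, while local computation improves on the best minibatch method by a factor between $32/\pi^2$ and $8$.

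## 1 Introduction

When machines hold different data and can communicate only occasionally, they can use the time between communications in two ways. They can estimate one gradient at a common point, as minibatch methods do, or they can move according to their own objectives, as local methods do.

Woodworth, Patel and Srebro [1] compared these approaches in terms of $\zeta_*$, the size of the local gradients at the optimum. They proved that Accelerated Minibatch SGD is optimal up to a constant factor when $\zeta_*\ge HB$, and asked whether it can be beaten when $HB/\sqrt R\le\zeta_*\le HB$. Patel et al. [2] then proved a lower bound of order $HB^2/R^2$ that holds even for $\zeta_*=0$. Later work has turned to other assumptions, such as second-order similarity [3] and interpolation [4].

This leaves $\zeta_*$ in an odd position. It is meant to measure how hard a heterogeneous problem is, yet it does not appear in the optimal rate. Is a problem with large $\zeta_*$ harder at all for the best algorithm? If so, by how much, and at what level of heterogeneity does the difficulty set in? Can machines with unrelated objectives gain anything from local steps?

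Bounds up to unspecified constants cannot answer these questions, so we compute the min-max error itself. Write $n=2R+1$ and

$$
\mathcal E_R(\zeta_*)=\inf_{0<\varphi\le\pi/2}\left\{\frac{HB^2}{2}\cdot\frac{\sin^2(\varphi/n)}{\sin^2\varphi}+\frac{\zeta_*^2}{2H}\cot^2\varphi\right\}.\tag{1}
$$

We prove that no algorithm guarantees error below $\mathcal E_R(\zeta_*)$, however much local computation it uses. We also give a method that approaches this value with a number of local steps independent of $R$. As $\zeta_*$ grows, the value rises from about $HB^2/(8R^2)$ to about $\pi^2HB^2/(32R^2)$. The rise occurs at $\zeta_*\asymp HB/R$, well below the regime singled out in [1].

Exact min-max results are known for a single machine. Nemirovski [5] settled convex quadratics. For smooth convex functions, the Optimized Gradient Method (OGM) of Drori and Teboulle [6] and Kim and Fessler [7] matches a lower bound of Drori [8]. Jang, Das Gupta and Ryu [9] extended this to composite objectives. These lower bounds count gradient evaluations, so they do not constrain a machine that evaluates many gradients per round.

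In the distributed setting, Pathak and Wainwright [10] used proximal splitting to obtain fast linear rates for strongly convex objectives, and Wang and Wang [11] studied the gain from local updates in decentralized optimization. We know of no earlier determination of the exact min-max error in the model of [1], or of its dependence on $\zeta_*$.

## 2 Setup

The goal is to minimize $F=\frac1M\sum_{m=1}^MF_m$ over $\mathbb R^d$, where $M\ge2$. Each $F_m$ is **convex and $H$-smooth**, and $F$ has a minimizer $x^*$ with

$$
\|x^*\|\le B,\qquad \frac1M\sum_{m=1}^M\|\nabla F_m(x^*)\|^2\le\zeta_*^2 .
$$

We write $F^*=F(x^*)$. A query by machine $m$ at $x$ returns a fresh unbiased estimate of $\nabla F_m(x)$ with **variance at most $\sigma^2$**. When $\sigma=0$, it also returns $F_m(x)$.

An **algorithm** runs for $R\ge1$ rounds. In each round, every machine makes up to $K$ queries, and then the machines communicate. A query may be any measurable function of a shared random seed, all responses from earlier rounds, and the machine's own responses in the current round. The output $\hat x$ may be any measurable function of the seed and all responses. In particular, messages have unlimited size, and algorithms need not be zero-respecting as in [1, 2].

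For $\sigma=0$, the **min-max error** is

$$
\mathcal M_{K,R}(\zeta_*)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{F_1,\dots,F_M}\ \big(\mathbb EF(\hat x)-F^*\big).
$$

## 3 Minibatch methods

With exact gradients, a minibatch method is a deterministic first-order method that evaluates $F$ and $\nabla F$ at $R$ points. The best possible guarantee for such a method is that of OGM [7, 8]. It is at most $HB^2/(R+1)^2$ and is asymptotic to $HB^2/R^2$. It does not depend on $\zeta_*$, because every machine can be given Drori's hard function.

If $F$ is quadratic, the Chebyshev method is a minibatch method with error at most $HB^2/(2n^2)$ [5], again for every $\zeta_*$. We will see that this number equals $\mathcal E_R(0)$. Quadratic instances, such as those in [1], therefore cannot reveal the price of heterogeneity.

| Method or bound | Worst-case error for $\sigma=0$ |
|---|---|
| Accelerated Minibatch SGD [1] | $O(HB^2/R^2)$ |
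| Best minibatch method [7, 8] | $\sim HB^2/R^2$ |
| Zero-respecting lower bound [1] | $\Omega(\min\{HB^2,\zeta_*^2/H\}/R^2)$ |
| Zero-respecting lower bound [2] | $\Omega(HB^2/R^2)$ |
| Lower bound for all algorithms, Theorem 2 | $\mathcal E_R(\zeta_*)$ |
| Local method, Theorem 3 | $(1+O(\log K/K))\,\mathcal E_R(\zeta_*)$ |

*Table 1: Guarantees and lower bounds for convex objectives.*

## 4 A local method for heterogeneous data

We describe the method for $H=1$. In general it is applied to the functions $F_m/H$. Its parameters are an angle $\varphi\in(0,\pi/2]$, a tolerance $\varepsilon\in(0,1)$ and a batch size $b$. Set

$$
\omega=\frac\varphi n,\qquad S=\sin\varphi,\qquad \kappa=\frac{\sin\omega}{\sin\varphi},\qquad \psi_r=\varphi-(2r-1)\omega .
$$

For $0\le r\le R$, let $s_r=\sin(\varphi-2r\omega)$ and $c_r=\cos(\varphi-2r\omega)$. Put $A_0=0$, and for $1\le r\le R$ let

$$
\alpha_r=2\kappa\cos\psi_r,\quad A_r=\sum_{i\le r}\alpha_i,\quad \tau_r=2\cos^2\psi_r,\quad \Lambda_r=\frac{\tau_r}{A_r},\quad \lambda_r=\frac{\tau_r-\varepsilon c_{r-1}c_r}{A_r}-1 .
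$$

All vectors with index $0$ are zero, and a bar denotes the average over machines. In round $r$, machine $m$ does the following.

1. It forms the anchor
$$
o_r^m=\gamma_{r-1}^m+\frac{A_{r-1}y_{r-1}^m+\alpha_r(v_{r-1}+Sw_{r-1}^m)}{A_r}.
$$

2. Starting at $o_r^m$, it takes $J_r=\lceil\Lambda_r\log(12\Lambda_r/\varepsilon)\rceil$ SGD steps, with batch size $b$ and stepsize $1/(1+\lambda_r)$, on
$$
\tfrac12\|x-o_r^m\|^2+\lambda_r\big(F_m(x)-\langle\gamma_{r-1}^m,x\rangle\big).\tag{2}
$$
The result is $x_r^m$.

3. It averages $b$ fresh stochastic gradients at $x_r^m$ to get $g_r^m$, and sets $y_r^m=x_r^m-g_r^m$.

4. After $\bar g_r$ and $\bar y_r$ are communicated, it sets
$$
v_r=v_{r-1}-\frac{(1-\varepsilon)\alpha_r}{\kappa^2}\bar g_r,\qquad Y_r^m=A_r(y_r^m-\bar y_r),\qquad Z_r^m=Z_{r-1}^m+S\alpha_r(g_r^m-\bar g_r),
$$
$$
\gamma_r^m=\frac{s_rZ_r^m-Y_r^m}{c_r^2},\qquad w_r^m=\frac{s_rY_r^m-Z_r^m}{c_r^2}.
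$$

The output is $\hat x=A_R\bar y_R+\kappa v_R$.

The drift-corrected subproblem (2) has the form used in DANE and its stabilized version [12, 13], and $\gamma^m$ plays the role of a SCAFFOLD control variate [14]. The averaged iterates follow the pattern of Güler's accelerated proximal method [15]. The new ingredients are the trigonometric schedule and the update of $(\gamma,w)$.

**Theorem 1.** *We have $\Lambda_r\le4+2n\cos\varphi/r$. If $K\ge b(1+\max_rJ_r)$, the method guarantees*

$$
\mathbb EF(\hat x)-F^*\le\frac{HB^2}{2(1-\varepsilon)}\cdot\frac{\sin^2(\varphi/n)}{\sin^2\varphi}+\frac{\zeta_*^2}{2H}\cot^2\varphi+\frac{200\,\sigma^2}{\varepsilon bH}\sum_{r=1}^R\Lambda_r^2 .
$$

The proof is in Appendix A. The choice $\varphi=\pi/2$ removes the heterogeneity term and requires no knowledge of $B$ or $\zeta_*$. It also gives $\Lambda_r\le4$. Taking $b$ as large as $K$ allows, we obtain the following.

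**Corollary 1.** *If $K\ge4\log(48/\varepsilon)+2$, then for arbitrarily heterogeneous objectives and a universal constant $C$,*

$$
\mathbb EF(\hat x)-F^*\le\frac{HB^2}{2(1-\varepsilon)}\sin^2\frac{\pi}{4R+2}+\frac{C\log(2/\varepsilon)}{\varepsilon}\cdot\frac{R\sigma^2}{HK}.
$$

For $\sigma=0$ and large $R$, a constant number of local steps therefore suffices to beat every minibatch method, with no similarity assumption. For fixed $\varepsilon$, the improvement survives noise as long as $\sigma B/\sqrt{KR}\ll HB^2/R^2$.

## 5 The local method is optimal at every level of heterogeneity

Could a better use of local computation go below (1)? The next theorem rules this out.

**Theorem 2.** *For any $M\ge2$, $K,R\ge1$, $H,B>0$, $\zeta_*\ge0$ and $\eta>0$, there is a dimension $d$ in which every algorithm has an instance with $\sigma=0$ and*

$$
\mathbb EF(\hat x)-F^*\ge\mathcal E_R(\zeta_*)-\eta .
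$$

The proof is in Appendix B. As in the chain of Arjevani and Shamir [16], a machine can discover only one new direction before it needs to hear from the others. Here the directions discovered in a round are not orthogonal. They are spread around a cone whose opening depends on the round and on $\zeta_*$.

Combining the two theorems with a faster local solver determines the min-max error.

**Theorem 3.** *There is a universal constant $C$ such that, for all $M,K\ge2$, $R\ge1$, $H,B>0$ and $\zeta_*\ge0$,*

$$
\mathcal E_R(\zeta_*)\le\mathcal M_{K,R}(\zeta_*)\le\Big(1+\frac{C\log K}{K}\Big)\mathcal E_R(\zeta_*).
$$

*Moreover, with $\mathcal E_R(\infty):=\frac{HB^2}{2}\sin^2\frac{\pi}{2n}$,*

$$
\mathcal E_R(0)=\frac{HB^2}{2n^2},\qquad\text{and}\qquad 1-\frac{H^2B^2}{n^2\zeta_*^2}\le\frac{\mathcal E_R(\zeta_*)}{\mathcal E_R(\infty)}\le1\quad\text{for }\zeta_*>0.\tag{3}
$$

The proof is in Appendix C. We can now answer the questions of the introduction.

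**The price of heterogeneity.** The ratio $\mathcal E_R(\infty)/\mathcal E_R(0)=n^2\sin^2(\pi/2n)$ equals $9/4$ for one round and increases to $\pi^2/4$. If $\zeta_*=zHB/R$ and $R\to\infty$, then

$$
\frac{R^2\,\mathcal E_R(\zeta_*)}{HB^2}\longrightarrow\inf_{0<\varphi\le\pi/2}\left\{\frac{\varphi^2}{8\sin^2\varphi}+\frac{z^2}{2}\cot^2\varphi\right\}.
$$

This limit runs from $1/8$ at $z=0$ to $\pi^2/32$ as $z\to\infty$.

**The value of local computation.** For large $R$, the best minibatch method needs $2\sqrt2\approx2.83$ times the optimal number of rounds when $\zeta_*=0$. It needs $4\sqrt2/\pi\approx1.80$ times the optimal number when $\zeta_*$ is unrestricted.

**Moderate heterogeneity.** If $\zeta_*\ge HB/\sqrt R$, then (3) gives $\mathcal E_R(\zeta_*)\ge(1-\frac1{4R})\mathcal E_R(\infty)$. So throughout the regime raised in [1], the error of minibatch methods can be improved by the asymptotic factor $32/\pi^2$ and no more. The bound on $\zeta_*$ contributes almost nothing to this gain.

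## 6 Other measures of heterogeneity

Heterogeneity is also commonly measured by

$$
\Gamma=F^*-\frac1M\sum_m\min F_m\qquad\text{or}\qquad \Delta^2=\frac1M\sum_m\operatorname{dist}(x^*,\arg\min F_m)^2 .
$$

By smoothness, $\frac1M\sum_m\|\nabla F_m(x^*)\|^2$ is at most $2H\Gamma$ and at most $H^2\Delta^2$. Our hard instance makes both inequalities tight (Lemma 5). Theorem 3 therefore also gives the min-max error under a bound on $\Gamma$ or on $\Delta$, with $\zeta_*$ replaced by $\sqrt{2H\Gamma}$ or $H\Delta$.

## 7 Discussion

Both heterogeneity and local computation affect the optimal error, and (1) says by how much. The effects are constant factors, as [2] shows they must be.

Our characterization concerns high dimension and negligible noise. The noise term in Theorem 1 does not improve with $M$, so the theorem gives no advantage over Accelerated Minibatch SGD when noise dominates. Two further questions remain open. What is the exact min-max error for a small fixed $K$, such as $K=2$? And can one method, sending a constant number of vectors per round, attain (1) without knowing $\zeta_*/(HB)$?

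## A Proof of Theorem 1

By rescaling, assume $H=1$. The analysis uses a fictitious round $R+1$, with $s_{R+1}=0$, $c_{R+1}=1$, $\alpha_{R+1}=\kappa$ and $A_{R+1}=A_R+\kappa$. When $r$ is fixed, we write $s,c$ for $s_r,c_r$ and $s',c'$ for $s_{r-1},c_{r-1}$. Note that $c_r>0$ for $r\ge1$.

### A.1 The coefficients

**Lemma 1.** *For $1\le r\le R+1$ we have $S\alpha_r=s'-s$. Hence $A_{R+1}=1$, and $A_r\le1-s_r\le c_r^2$ for all $r$. For $1\le r\le R$:*

*(a) $\tau_r=1-ss'+cc'=2cc'+2\sin^2\omega\le2$.*

*(b) $2c'^2\le\tau_r\le2c^2\le4\tau_r$ and $S\alpha_r\le\tau_r$.*

*(c) $0\le A_r\lambda_r\le2cc'$ and $1+\lambda_r\le\Lambda_r\le4+2n\cos\varphi/r$.*

*Proof.* For $r\le R$, the angles defining $(s',c')$ and $(s,c)$ are $\psi_r+\omega$ and $\psi_r-\omega$. The addition formulas give $s'-s=2\sin\omega\cos\psi_r=S\alpha_r$, and also (a). For $r=R+1$ we have $s_R=\sin\omega=S\kappa$. Summing gives $A_r=1-s_r/S\le1-s_r$.

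Since $\omega\le\psi_r\le\pi/2-\omega$, we have $\sin\omega\le\cos\psi_r$ and

$$
c'\le\cos\psi_r\le c\le\cos\psi_r+\sin\omega\le2\cos\psi_r .
$$

This gives (b).

For (c), we have $A_r\le1-ss'$ and $A_r\ge\alpha_r\ge2\sin^2\omega$. By (a), $cc'\le\tau_r-A_r\le2cc'$. Since $A_r\lambda_r=\tau_r-A_r-\varepsilon cc'$, all claims but the last follow.

The function $t\mapsto\cos(\varphi-t\omega)$ is concave and nonnegative on $[0,n]$. So $\cos\psi_i\ge\frac{2i-1}{2r-1}\cos\psi_r$ for $i\le r$, and $A_r\ge\kappa r\cos\psi_r$. Therefore

$$
\Lambda_r\le\frac{2\cos\psi_r}{\kappa r}\le\frac{2\cos\varphi+2(2r-1)\sin\omega}{\kappa r}.
$$

Now use $\kappa\ge1/n$ and $\kappa\ge\sin\omega$. ∎

### A.2 The potential

Stack the machines' vectors in $(\mathbb R^d)^M$, with inner product $\frac1M\sum_m\langle x^m,y^m\rangle$. The function $f(x)=\frac1M\sum_mF_m(x^m)$ is convex and $1$-smooth, with gradient $(\nabla F_m(x^m))_m$. Identify $\mathbb R^d$ with the stacks whose blocks are all equal. Let $\Pi$ be the orthogonal projection onto this subspace, and let $P=I-\Pi$. Then $g^*=\nabla f(x^*)$ satisfies $\Pi g^*=0$ and $\|g^*\|\le\zeta_*$.

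In this appendix, the algorithm's vectors $g,y,Y,Z,\gamma,w$ carry a tilde. The plain letters denote the same expressions formed from the exact gradients $g_r=\nabla f(x_r)$ at the algorithm's points $x_r$. Thus

$$
y_r=x_r-g_r,\qquad Y_r=A_rPy_r,\qquad Z_r=S\,PG_r,\qquad\text{where } G_r=\sum_{i\le r}\alpha_ig_i .
$$

The vectors $o_r$ and $v_r$ remain those of the algorithm.

Let $\xi_r=\tilde g_r-g_r$. Given everything up to the computation of $x_r$, it has mean zero and second moment at most $\sigma_b^2=\sigma^2/b$. With $\beta=\kappa^2/(1-\varepsilon)$, we have $v_r=v_{r-1}-(\alpha_r/\beta)\Pi\tilde g_r$. Extend these definitions to round $R+1$ by setting $x_{R+1}=\hat x$ and $\xi_{R+1}=0$. All the vectors have finite second moments, because $\nabla f$ is Lipschitz.

Let $\Phi_r=f(x_r)-\frac12\|g_r\|^2$ and $\Phi_*=F^*-\frac12\|g^*\|^2$. For $r\ge1$, define

$$
Q_r(Y,Z)=\frac{\|Y\|^2-2s_r\langle Y,Z\rangle+\|Z\|^2}{2c_r^2},
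$$

and let $Q_0=0$. The potential is

$$
U_r=A_r(\Phi_r-\Phi_*)-\langle G_r,g^*\rangle+Q_r(Y_r,Z_r)+\frac\beta2\|v_r-x^*\|^2,\qquad U_0=\frac\beta2\|x^*\|^2 .
$$

Its increments are controlled by

$$
d_r=g_r-\gamma_{r-1},\qquad D_r=A_ry_r-A_{r-1}y_{r-1}-\alpha_r(v_{r-1}+Sw_{r-1}).
$$

**Lemma 2.** *For $1\le r\le R+1$, the increment $\mathbb E[U_r-U_{r-1}]$ is at most*

$$
\mathbb E\left[\langle\Pi d_r,\Pi D_r\rangle+\frac{\alpha_r^2}{2\beta}\big(\|\Pi d_r\|^2+\|\xi_r\|^2\big)+\frac{\|PD_r+(1-ss')Pd_r\|^2}{2c^2}-\frac{c'^2}{2}\|Pd_r\|^2\right].
$$

*Proof.* A convex $1$-smooth function satisfies [17, Theorem 2.1.5]

$$
f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac12\|\nabla f(x')-\nabla f(x)\|^2 .
$$

In the variables $(y,\Phi)$, a change of variables familiar from [18], this gives

$$
\Phi_r-\Phi_{r-1}\le\langle g_r,y_r-y_{r-1}\rangle\quad(r\ge2),\qquad \Phi_r-\Phi_*\le\langle g_r,y_r-x^*+g^*\rangle .
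$$

Weight these by $A_{r-1}$ and $\alpha_r$. The first two terms of $U$ then increase by at most

$$
\langle g_r,A_ry_r-A_{r-1}y_{r-1}-\alpha_rx^*\rangle=\langle\Pi g_r,\Pi D_r+\alpha_r(v_{r-1}-x^*)\rangle+\langle Pg_r,Y_r-Y_{r-1}\rangle .
$$

The expected increase of the last term of $U$ is

$$
\mathbb E\Big[-\alpha_r\langle\Pi g_r,v_{r-1}-x^*\rangle+\frac{\alpha_r^2}{2\beta}\big(\|\Pi g_r\|^2+\|\Pi\xi_r\|^2\big)\Big].
$$

Since $\Pi g_r=\Pi d_r$, the $\Pi$-components give the first two terms of the claim.

For the $P$-components, write $\gamma=\gamma_{r-1}$, $w=w_{r-1}$ and $a=S\alpha_r=s'-s$. Inverting the definitions of $\gamma$ and $w$ gives

$$
Y_{r-1}=-(\gamma+s'w),\qquad Z_{r-1}=-(w+s'\gamma),\qquad Q_{r-1}(Y_{r-1},Z_{r-1})=\tfrac12\|\gamma\|^2+\tfrac12\|w\|^2+s'\langle\gamma,w\rangle .
$$

For $r=1$, all of these are zero. It follows that

$$
Y_r=-(\gamma+sw)+PD_r,\qquad Z_r=-(w+s\gamma)+aPd_r .
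$$

At the point $(-(\gamma+sw),-(w+s\gamma))$, the form $Q_r$ has value $\frac12\|\gamma\|^2+\frac12\|w\|^2+s\langle\gamma,w\rangle$ and gradient $(-\gamma,-w)$. Hence the $Q$-term of $U$ increases by

$$
-a\langle\gamma,w\rangle-\langle\gamma,PD_r\rangle-a\langle w,Pd_r\rangle+Q_r(PD_r,aPd_r).
$$

Adding $\langle Pg_r,Y_r-Y_{r-1}\rangle=\langle\gamma+Pd_r,\,aw+PD_r\rangle$ leaves

$$
\langle Pd_r,PD_r\rangle+Q_r(PD_r,aPd_r).
$$

This equals the last two terms of the claim, because $c^2-sa=1-ss'$ and $(1-ss')^2-a^2=c^2c'^2$. ∎

### A.3 Inexact local steps

Write $|X|=(\mathbb E\|X\|^2)^{1/2}$. For $r\le R$, let $x_r^\dagger$ be the stack of exact minimizers of (2). The local solver enters the proof only through the bound

$$
|x_r-x_r^\dagger|\le\delta_r|o_r-x_r^\dagger|+\lambda_r\sigma_b,\qquad\delta_r=\frac{\varepsilon}{12\Lambda_r}.\tag{4}
$$

To verify (4), note that a noiseless local step has the form

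$$
x\mapsto\frac{\lambda_r}{1+\lambda_r}\big(x-\nabla f(x)\big)+\text{const}.
$$

This map fixes $x_r^\dagger$. Since $I-\nabla f$ is nonexpansive, it contracts by $\lambda_r/(1+\lambda_r)\le1-1/\Lambda_r$. The noise in one step has size at most $\lambda_r\sigma_b/(1+\lambda_r)$. Summing the geometric series over $J_r$ steps gives (4).

The next lemma absorbs the solver's error by a relative-error argument, in the spirit of [19].

**Lemma 3.** *For $1\le r\le R$, we have $\mathbb E[U_r-U_{r-1}]\le198\Lambda_r^2\sigma_b^2/\varepsilon$.*

*Proof.* We drop the index $r$ where possible. Put

$$
\hat\tau=A_r(1+\lambda)=\tau-\varepsilon cc'=1-ss'+(1-\varepsilon)cc',\qquad\rho=D+\hat\tau d .
$$

We have $\alpha^2/(2\beta)=(1-\varepsilon)\tau$ and $cc'\le\tau/2$. So the $\Pi$-terms in Lemma 2 are

$$
\langle\Pi d,\Pi\rho\rangle-\varepsilon(\tau-cc')\|\Pi d\|^2\le\frac{\|\Pi\rho\|^2}{\varepsilon\tau}-\frac{\varepsilon\tau}{4}\|\Pi d\|^2 .
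$$

For the $P$-terms, convexity of the squared norm gives

$$
\|PD+(1-ss')Pd\|^2=\|P\rho-(1-\varepsilon)cc'Pd\|^2\le\frac{\|P\rho\|^2}{\varepsilon}+(1-\varepsilon)c^2c'^2\|Pd\|^2 .
$$

Using $2c'^2\le\tau\le2c^2$ and $\tau\le 2$, we obtain

$$
\mathbb E[U_r-U_{r-1}]\le\frac{|\rho|^2}{\varepsilon\tau}-\frac{\varepsilon c'^2}{2}|d|^2+2\sigma_b^2.\tag{5}
$$

It remains to bound $\rho$. With $g^\dagger=\nabla f(x^\dagger)$, the optimality condition for (2) is $x^\dagger+\lambda(g^\dagger-\tilde\gamma_{r-1})=o$. Substituting the definition of $o$ gives

$$
\rho=A_r\big(x-x^\dagger+\lambda(g-g^\dagger)\big)+\hat\tau(\tilde\gamma_{r-1}-\gamma_{r-1})+A_{r-1}(\tilde y_{r-1}-y_{r-1})+S\alpha(\tilde w_{r-1}-w_{r-1}).
$$

The last three terms vanish for $r=1$. For $r\ge2$, both $|\tilde Y_{r-1}-Y_{r-1}|$ and $|\tilde Z_{r-1}-Z_{r-1}|$ are at most $A_{r-1}\sigma_b\le c'^2\sigma_b$. So the errors in $\gamma_{r-1}$ and $w_{r-1}$ are at most $2\sigma_b$ each, and the error in $y_{r-1}$ is at most $\sigma_b$. The coefficients $\hat\tau$, $A_{r-1}$ and $S\alpha$ are all at most $\tau$. Hence

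$$
|\rho|\le A_r(1+\lambda)|x-x^\dagger|+5\tau\sigma_b .
$$

The optimality condition also gives

$$
|o-x^\dagger|=\lambda|g^\dagger-\tilde\gamma_{r-1}|\le\lambda\big(|x-x^\dagger|+|d|+2\sigma_b\big).
$$

Insert this in (4). Since $\delta\lambda\le1/2$, we get $|x-x^\dagger|\le2\delta\lambda|d|+2\Lambda\sigma_b$. By Lemma 1(c),

$$
|\rho|\le\frac\varepsilon3cc'|d|+7\Lambda\tau\sigma_b .
$$

As $c^2\le2\tau$ and $\tau\le2$, it follows that

$$
\frac{|\rho|^2}{\varepsilon\tau}\le\frac{4\varepsilon}{9}c'^2|d|^2+\frac{196\Lambda^2\sigma_b^2}{\varepsilon}.
$$

Together with (5) and $\Lambda\ge1$, this proves the lemma. ∎

### A.4 The output

Apply Lemma 2 with $r=R+1$, where $s=0$, $c=1$ and $\alpha_r^2/(2\beta)=(1-\varepsilon)/2$. Write $g=g_{R+1}$.

Since $P\hat x=0$, we have $Y_{R+1}=-Pg$. Therefore $PD_{R+1}=Y_{R+1}+\gamma_R=-Pd_{R+1}$, and the $P$-terms are nonpositive. The definition of $\hat x$ gives $\Pi D_{R+1}=-\Pi g-A_R\Pi\xi_R$. Thus

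$$
\mathbb E\big[U_{R+1}-U_R+\tfrac12\|\Pi g\|^2\big]\le\mathbb E\Big[\|\Pi g\|\,\|\xi_R\|-\frac\varepsilon2\|\Pi g\|^2\Big]\le\frac{\sigma_b^2}{2\varepsilon}.
$$

On the other hand, $A_{R+1}=1$ and $Q_{R+1}(Y_{R+1},Z_{R+1})=\frac12\|Pg\|^2+\frac{S^2}2\|PG_{R+1}\|^2$. So

$$
\begin{aligned}
U_{R+1}+\tfrac12\|\Pi g\|^2&\ge F(\hat x)-F^*+\tfrac12\|g^*\|^2-\langle PG_{R+1},g^*\rangle+\tfrac{S^2}{2}\|PG_{R+1}\|^2\\
&\ge F(\hat x)-F^*-\tfrac12\zeta_*^2\cot^2\varphi .
\end{aligned}
$$

Summing Lemma 3 over $r$ and using $U_0\le\kappa^2B^2/(2(1-\varepsilon))$ proves Theorem 1. ∎

## B Proof of Theorem 2

Again assume $H=1$. We use Moreau envelopes of maxima of affine functions, hidden by a random rotation as in [20]. A norm term controls large queries, as in [21].

### B.1 The instance

For $\varphi\in[0,\pi/2)$, keep the notation $\omega,\kappa,\psi_r,c_r$ of Section 4, and let $T=\tan\varphi/\tan\omega$. At $\varphi=0$, take $\kappa=1/n$ and $T=n$. Choose $\varphi$ so that

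$$
\zeta_*^2=B^2\sin^2\omega\,(T/n-1),\tag{6}
$$

with $\varphi=0$ if $\zeta_*=0$. This is possible because the right side is continuous, vanishes at $0$, and tends to infinity as $\varphi\to\pi/2$.

Let $\chi=B\sqrt{2/n}$. For $1\le r\le R$, define

$$
h_r=\frac{\chi\kappa\cos\omega}{\sqrt{c_{r-1}c_r}},\qquad u_r=\frac{\chi\sin\omega\sin\psi_r}{\sqrt{c_{r-1}c_r}},\qquad \ell_r=\frac{\chi\cos\omega\cos\psi_r}{\sqrt{c_{r-1}c_r}} .
$$

For $0\le r\le R$, let $\mu_r=\chi^2\kappa\cos\omega/(2c_r)$. The addition formulas give $\ell_r+u_r=\chi\sqrt{c_r/c_{r-1}}$ and $\ell_r-u_r=\chi\sqrt{c_{r-1}/c_r}$. Hence

$$
\ell_r^2=u_r^2+\chi^2,\qquad \frac{h_r(\ell_r+u_r)}2=\mu_{r-1},\qquad \frac{h_r(\ell_r-u_r)}2=\mu_r,\qquad h_ru_r=\mu_{r-1}-\mu_r.\tag{7}
$$

Draw a uniformly random orthonormal frame of $3R+1$ vectors in $\mathbb R^d$. For $r\le R$, *level $r$* consists of three of them, $e_r,e_r',e_r''$. The last vector is $e_{R+1}$. Put

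$$
a_{r,m}=\cos\frac{2\pi m}{M}\,e_r'+\sin\frac{2\pi m}{M}\,e_r'',\qquad t_{r,m}=\frac12\left(a_{r,m}+\frac{u_ra_{r,m}+\chi e_r}{\ell_r}\right).
$$

Then $\sum_ma_{r,m}=0$. The vector $t_{r,m}$ is nonzero and is the midpoint of two unit vectors, so

$$
a_{r,m}-t_{r,m}\perp t_{r,m}.\tag{8}
$$

It will be the direction that machine $m$ discovers in round $r$.

For $r\le R$, define the slopes

$$
p_{r,m}=-\sum_{i<r}h_ia_{i,m}-h_rt_{r,m},\qquad q_{r,m}=-\sum_{i<r}u_ia_{i,m}-u_rt_{r,m},
$$

and let

$$
p_{R+1,m}=-\sum_{i\le R}h_ia_{i,m}-\frac{\kappa\chi}{\sqrt2}e_{R+1},\qquad q_{R+1,m}=-\sum_{i\le R}u_ia_{i,m}.
$$

The global and local minimizers will be

$$
x^*=\chi\sum_{r\le R}e_r+\frac{\chi}{\sqrt2}e_{R+1},\qquad y_m^*=x^*-q_{R+1,m}.
$$

Note that $\|x^*\|^2=n\chi^2/2=B^2$.

**Lemma 4.** *For all $m$ and $1\le r\le R+1$, we have $-\langle p_{r,m},y_m^*\rangle=\mu_0$. The numbers $\nu_r=-\langle q_{r,m},y_m^*\rangle$ depend neither on $m$ nor on the frame, and they are strictly decreasing if $\varphi>0$. Finally,*

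$$
\|p_{R+1,m}\|^2=\mu_0=\kappa^2B^2T/n,\qquad\|q_{R+1,m}\|^2=\zeta_*^2 .
$$

*Proof.* The component of $y_m^*$ in level $r$ is $u_ra_{r,m}+\chi e_r$. Its inner products with $a_{r,m}$ and $t_{r,m}$ are $u_r$ and $(u_r+\ell_r)/2$. By (7), for $r\le R$,

$$
-\langle p_{r,m},y_m^*\rangle=(\mu_0-\mu_{r-1})+\mu_{r-1}=\mu_0 .
$$

For $r=R+1$, the value is $\mu_0-\mu_R+\kappa\chi^2/2=\mu_0$, because $c_R=\cos\omega$.

Likewise, $\nu_r=\sum_{i<r}u_i^2+u_r(\ell_r+u_r)/2$ for $r\le R$, and $\nu_{R+1}=\sum_{i\le R}u_i^2$. Using (7), the identity $u_r/h_r=\sin\varphi\sin\psi_r/\cos\omega$, and $\psi_{R+1}=0$, we get

$$
\nu_r-\nu_{r+1}=\mu_r\frac{\sin\varphi}{\cos\omega}(\sin\psi_r-\sin\psi_{r+1}).
$$

This is positive when $\varphi>0$.

For the norms, telescope $\tan(\psi_r+\omega)-\tan(\psi_r-\omega)=\sin2\omega/(c_{r-1}c_r)$ to obtain

$$
\sum_{r=1}^R\frac{\cos^2\omega}{c_{r-1}c_r}=\frac{T-1}{2}.
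$$

This also holds at $\varphi=0$. Therefore $\|p_{R+1,m}\|^2=\chi^2\kappa^2T/2$, which equals $\mu_0$ because $\kappa T=\cos\omega/\cos\varphi$. Since $\sin^2\psi_r=\cos^2\omega-c_{r-1}c_r$, we also have

$$
\|q_{R+1,m}\|^2=\chi^2\sin^2\omega\Big(\frac{T-1}2-R\Big),
$$

which equals $\zeta_*^2$ by (6). ∎

Let $L$ bound the norms of all $p_{r,m}$, $q_{r,m}$ and $y_m^*$. It can be chosen independently of the frame and of $d$. Fix $\delta>0$, with $\delta\le\min_r(\nu_r-\nu_{r+1})$ if $\varphi>0$. For $1\le r\le R+1$, define

$$
\Psi_m^r(y)=\max\Big\{0,\ \ 3L(\|y\|-L),\ \ \max_{j\le r}\big(\langle p_{j,m},y\rangle+\mu_0-j\delta\big),\ \ \max_{j\le r}\big(\langle q_{j,m},y\rangle+\nu_j\big)\Big\},
$$

$$
F_m^r(x)=\min_y\Big\{\Psi_m^r(y)+\tfrac12\|x-y\|^2\Big\}.\tag{9}
$$

Each $F_m^r$ is convex and $1$-smooth. Its gradient at $x$ is $x-y$, where $y$ is the minimizer in (9). The hard instance is $F_m=F_m^{R+1}$.

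**Lemma 5.** *The point $x^*$ minimizes $F$, and $y_m^*$ minimizes $F_m$. For every $m$,*

$$
\|\nabla F_m(x^*)\|=\|x^*-y_m^*\|=\zeta_*,\qquad F_m(x^*)-\min F_m=\zeta_*^2/2 .
$$

*For every $x$,*

$$
F(x)-F^*\ge\mathcal E_R(\zeta_*)-(R+1)\delta-\frac{\kappa\chi}{\sqrt2}\langle e_{R+1},x\rangle.\tag{10}
$$

*There is a radius $L'$, independent of $d$ and the frame, such that $F(x)-F^*\ge\mathcal E_R(\zeta_*)$ whenever $\|x\|\ge L'$.*

*Proof.* By Lemma 4, the nonnegative function $\Psi_m^{R+1}$ vanishes at $y_m^*$, and the piece with slope $q_{R+1,m}$ is active there. So $F_m(y_m^*)=0=\min F_m$.

Since $x^*-y_m^*=q_{R+1,m}$ is a subgradient at $y_m^*$, the point $y_m^*$ is the minimizer in (9) for $x=x^*$. Thus $\nabla F_m(x^*)=q_{R+1,m}$ and $F_m(x^*)=\zeta_*^2/2$. These gradients sum to zero over $m$, so $x^*$ minimizes $F$.

Keeping only the piece with slope $p_{R+1,m}$ in (9) gives

$$
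F_m(x)\ge\langle p_{R+1,m},x\rangle+\mu_0-(R+1)\delta-\tfrac12\|p_{R+1,m}\|^2 .
$$

Averaging over $m$ yields (10) with $(\mu_0-\zeta_*^2)/2$ in place of $\mathcal E_R(\zeta_*)$. If $\varphi>0$, then (6) gives $\mu_0=\kappa^2B^2+\zeta_*^2/\sin^2\varphi$, so

$$
\frac{\mu_0-\zeta_*^2}{2}=\frac{\kappa^2B^2}{2}+\frac{\zeta_*^2}{2}\cot^2\varphi\ge\mathcal E_R(\zeta_*).
$$

If $\varphi=0$, the value is $B^2/(2n^2)$, which is at least $\mathcal E_R(0)$ by letting the angle in (1) tend to zero.

Finally, the norm term gives $F(x)\ge3L(\|x\|-L)-9L^2/2$. This proves the last claim. ∎

### B.2 One level per round

Fix an algorithm, and draw the frame independently of its seed. Consider the *truncated run*, in which the queries of machine $m$ in round $r$ are answered using $F_m^r$ instead of $F_m$. We show that it agrees with the true run with high probability.

Let $\mathcal F_{r,m}$ be the $\sigma$-field generated by the seed, the levels below $r$, and $t_{r,m}$. It determines $\Psi_m^r$, and it determines all responses of the truncated run before round $r$. Hence each query $x$ of machine $m$ in round $r$ is $\mathcal F_{r,m}$-measurable. So is the corresponding minimizer $y$ in (9).

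Let $z$ be one of the vectors $p_{j,m}-p_{r,m}$ or $q_{j,m}-q_{r,m}$ with $j>r$. It is a fixed linear combination of $a_{r,m}-t_{r,m}$ and frame vectors beyond level $r$. By (8), it is orthogonal to $t_{r,m}$ and to the levels below $r$. Its norm is deterministic and at most $2L$.

Given $\mathcal F_{r,m}$, the law of the frame is invariant under orthogonal maps that fix $t_{r,m}$ and the levels below $r$. So $z$ is conditionally uniform on a sphere in a subspace of dimension at least $d-3R$. Chebyshev's inequality gives

$$
\Pr\big(\|y\|\le2L\ \text{ and }\ \langle z,y\rangle>\delta\big)\le\frac{16L^4}{\delta^2(d-3R)}.\tag{11}
$$

The output $\hat x$ of the truncated run depends only on the seed and levels $1,\dots,R$. The same argument gives

$$
\Pr\big(\|\hat x\|\le L'\ \text{ and }\ \langle e_{R+1},\hat x\rangle>\delta\big)\le\frac{L'^2}{\delta^2(d-3R)}.\tag{12}
$$

There are at most $2MKR^2$ events of type (11). So the probability that none of the events in (11) and (12) occurs tends to one as $d\to\infty$, uniformly over algorithms.

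Suppose that none occurs. We claim that $\Psi_m^{R+1}(y)=\Psi_m^r(y)$ at every query.

- If $\|y\|>2L$, every affine piece is at most $L(\|y\|+L)\le3L(\|y\|-L)$.
- If $\|y\|\le2L$, each piece of index $j>r$ is at most the piece of the same type with index $r$. Indeed, its linear part is larger by at most $\delta$, and its constant part is smaller by at least $\delta$. The exception is the $q$-pieces when $\varphi=0$, and these are all identically zero.

Since $\Psi_m^{R+1}\ge\Psi_m^r$ everywhere, $y$ is then also the minimizer in (9) for $F_m$. Thus $F_m$ and $F_m^r$ return the same value and gradient at $x$. By induction on the queries, the true and truncated runs coincide. Lemma 5 now gives

$$
F(\hat x)-F^*\ge\mathcal E_R(\zeta_*)-(R+1+\kappa\chi)\delta .
$$

The error is always nonnegative. Taking $\delta$ small and then $d$ large therefore makes its expectation over the seed and the frame strictly greater than $\mathcal E_R(\zeta_*)-\eta$. Some fixed frame then satisfies the bound of Theorem 2. ∎

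## C Proof of Theorem 3

**The two ends of the curve.** We have $\sin\varphi\le n\sin(\varphi/n)$, and the ratio of the two sides tends to one as $\varphi\to0$. This gives $\mathcal E_R(0)=HB^2/(2n^2)$. The choice $\varphi=\pi/2$ gives $\mathcal E_R(\zeta_*)\le\mathcal E_R(\infty)$.

For the remaining inequality in (3), write $\varphi=\pi/2-t$. Concavity gives $\sin(\varphi/n)\ge(1-2t/\pi)\sin(\pi/2n)$, and $\cot\varphi\ge t$. So the expression in (1) is at least

$$
\mathcal E_R(\infty)\Big(1-\frac{4t}{\pi}\Big)+\frac{\zeta_*^2t^2}{2H}\ge\mathcal E_R(\infty)\Big(1-\frac{8H\,\mathcal E_R(\infty)}{\pi^2\zeta_*^2}\Big).
$$

Now use $\mathcal E_R(\infty)\le\pi^2HB^2/(8n^2)$.

**The min-max error.** The lower bound is Theorem 2. For the upper bound, fix any $\varphi\in(0,\pi/2]$. Run the method of Section 4 with $b=1$, $\varepsilon=1/K$ and a horizon $R'\le R$ chosen below.

The subproblem (2) is $1$-strongly convex and $\Lambda_r$-smooth. Solve it with Nesterov's accelerated method instead of SGD. After $J$ steps, this multiplies the squared distance to the minimizer by at most $2\Lambda_re^{-J/\sqrt{\Lambda_r}}$ [17, Section 2.2]. So (4) holds with

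$$
K_r=O\big(\sqrt{\Lambda_r}\log(K\Lambda_r)\big)
$$

queries in round $r$, including the final gradient. The error bound of Theorem 1 therefore applies.

By Lemma 1, $\Lambda_r\le10R'/r$. Since $t^{-1/2}\log(10/t)$ is decreasing and integrable on $(0,1]$, there is a universal constant $C_1$ with

$$
\sum_{r\le R'}K_r\le C_1R'\log K .
$$

Let $\theta=C_1\log K/K$, and suppose first that $\theta\le1/2$. Take $R'=R-\lfloor\theta R\rfloor\ge1$. Spread the $r$th round of the method over $\lceil K_r/K\rceil$ actual rounds. The number of actual rounds is an integer no larger than $R'+\theta R$, so it is at most $R$.

With $n'=2R'+1\ge(1-\theta)n$, concavity gives $\sin(\varphi/n')\le(n/n')\sin(\varphi/n)$. Applying Theorem 1 and taking the infimum over $\varphi$,

$$
\mathcal M_{K,R}(\zeta_*)\le\frac{\mathcal E_R(\zeta_*)}{(1-1/K)(1-\theta)^2}\le\Big(1+\frac{C\log K}{K}\Big)\mathcal E_R(\zeta_*).
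$$

If instead $\theta>1/2$, run OGM on $F$. Its error is at most

$$
\frac{HB^2}{(R+1)^2}\le8\,\mathcal E_R(0)\le(1+14\theta)\,\mathcal E_R(\zeta_*).
$$

This completes the proof. ∎
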